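# Sharp storage bounds for simulation and optimal control of a linear fluid–structure interaction problem with delay

Claude

*Autonomous unpublished manuscript*

The storage needed to advance a planar Stokes–wave model with delayed structural damping and strong damping coefficient $0<\varepsilon\le1$ is determined. Errors are measured in $L^2$, in the worst case over the unit ball of distributed $L^2$ controls, and past controls may not be read again. The least number of continuous real functionals of the past that determine the future velocity within $\delta$ is shown to be asymptotic to $\Theta/\delta$. The constant $\Theta$ is explicit, and the law holds on Lipschitz domains, uniformly in $\varepsilon$. The delay affects only the constant. For the optimal control of a velocity tracking problem it affects the exponent: the storage is asymptotic to an explicit multiple of $\delta^{-2/3}$ if the delay is active, and is $O(\delta^{-3/5})$ otherwise. For fixed $\varepsilon$, zero data and a smooth convex solid in a convex polygon, a variant of the finite element scheme of Peralta and Kunisch is shown to attain the optimal order $\delta^{-1}$, in place of $\delta^{-2}$.

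Keywords: fluid–structure interaction; delay; optimal control; storage lower bounds; Hankel singular values; finite elements.

## 1. Introduction

The subject of this paper is the amount of information that a numerical method has to keep in order to simulate or control a fluid–structure interaction (FSI) model with delay. An elastic body is immersed in a viscous incompressible fluid, and the interface is static. Without delay, such models have been studied with regard to well-posedness (Du *et al.*, 2003), analyticity under strong damping (Zhang, 2017) and optimal control (Failer *et al.*, 2016). Optimal control with delay and its discretization were analyzed by Peralta & Kunisch (2020).

Let $\Omega$, $\Omega_s$ and $\Omega_f=\Omega\setminus\overline\Omega_s$ be bounded Lipschitz domains in $\mathbb R^2$ with $\overline\Omega_s\subset\Omega$. Put $\Gamma_s=\partial\Omega_s$ and $I=(0,T)$. We consider their regularized state equation

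$$
\begin{cases}
u_t-\Delta u+\nabla p=q,\quad \operatorname{div}u=0&\text{in }I\times\Omega_f,\\
w_{tt}-\Delta w-\varepsilon\Delta w_t+w+\mu w_t(\cdot-r)=q&\text{in }I\times\Omega_s,\\
u=w_t,\quad \partial_\nu w+\varepsilon\partial_\nu w_t=\partial_\nu u-p\nu&\text{on }I\times\Gamma_s,\\
u=0&\text{on }I\times\partial\Omega,
\end{cases}\tag{1.1}
$$

where $0<\varepsilon\le1$, $\mu\in\mathbb R$, $r>0$ and $q\in Q=L^2(I\times\Omega)^2$. The global velocity is $\xi=u\chi_{\Omega_f}+w_t\chi_{\Omega_s}$. The initial data and history are zero. Other fixed data add a known function to $\xi$ and do not change the storage numbers below.

The scheme of Peralta and Kunisch has error $O(\tau+h^2)$ for the velocity, and it keeps the structural velocity at all time levels in a window of length $r$. For accuracy $\delta\simeq\tau\simeq h^2$ this amounts to order $\delta^{-2}$ numbers. In their Section 2 they single out the storage of the history as the main, and unavoidable, disadvantage of their approach. Our first aim is to find how much of it is unavoidable.

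Fix $t_0\in I$. Let $N(\delta)$ be the least number of continuous real functionals of $q|_{(0,t_0)}$ from which $\xi|_{(t_0,T)}$ can be recovered within $\delta$ in $L^2$, for all $\|q\|_Q\le1$ and known future control. We prove in Theorem 4.2 that

$$
N(\delta)=(1+o(1))\frac{\Theta}{\delta},\qquad
\Theta=\frac1{8\pi}\Big(|\Omega_f|+\big(2+2\theta+|\mu|\ell\big)\frac{|\Omega_s|}{\varepsilon}\Big),\tag{1.2}
$$

as $\delta\to0$, uniformly in $\varepsilon\in(0,1]$, where

$$
\ell=\ell(t_0)=|(t_0-r,t_0)\cap(0,T-r)|,\qquad
\theta^2=(1-e^{-2t_0/\varepsilon})(1-e^{-2(T-t_0)/\varepsilon}).
$$

The four terms in $\Theta$ can be attributed to the fluid velocity, the structural velocity, the displacement and the history. For $r\le t_0\le T-r$ we have $\ell=r$, so the whole history costs as much as $|\mu|r$ additional scalar fields on the solid.

Our second aim is the corresponding question for a controller. Let $N_c(\delta)$ be the number of functionals needed to recover the optimal control on $(t_0,T)$ for velocity tracking with control weight $\alpha>0$. If $\mu\ne0$ and $T>r$, Theorem 5.1 gives

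$$
N_c(\delta)=(1+o(1))\frac{\ell\,|\Omega_s|}{8\pi\varepsilon}\Big(\frac{|\mu|}{\alpha\delta}\Big)^{2/3}.\tag{1.3}
$$

Otherwise $N_c(\delta)\le C\varepsilon^{-1}\delta^{-3/5}$.

Two constructions complement these results. One time-marching approximation attains (1.2), with $\theta$ replaced by $1$, at all times simultaneously. Under the geometric assumptions of Peralta and Kunisch, and for fixed $\varepsilon$, the order $\delta^{-1}$ is attained by their own scheme once the history is stored on a grid with steps $\sqrt\tau$ and $\sqrt h$. We count only numbers that depend on the control. Smoother classes of controls, or methods that recompute the past, may need less.

Lower bounds by Hankel singular values are classical in model reduction (Glover, 1984), and their extension to nonlinear methods follows DeVore *et al.* (1989). The closest asymptotic results known to us are those of Glover *et al.* (1990) for delay systems with finitely many inputs and outputs, and of Pushnitski & Yafaev (2016), who show that separate singularities of a scalar Hankel symbol contribute additively. Opmeer (2012) discusses distributed control and observation of the one-dimensional heat equation. These results do not cover (1.1), which has infinitely many inputs, has no separation of variables, and becomes partly hyperbolic as $\varepsilon\to0$.

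Our main step is to show that the interface contributes only to lower order, uniformly in $\varepsilon$. For elliptic resolvents, the principle that a change of boundary conditions is of lower spectral order goes back to Birman; see Grubb (1984). Coarse storage of a memory term goes back to Sloan & Thomée (1986), and coarse treatment of lower-order terms to two-grid methods (Xu, 1996).

Section 2 reduces the problem to counting singular values, and Section 3 analyzes the transfer function. Formulas (1.2) and (1.3) are proved in Sections 4 and 5. The finite element scheme is treated in Section 6.

## 2. Storage and singular values

In this section we define the storage numbers and collect the rules for counting singular values. Up to the end of Section 5, all constants and all $o(\cdot)$ terms are uniform in $\varepsilon\in(0,1]$.

### 2.1 *The storage numbers*

Let $L=L^2(\Omega)^2$, let $V=\{\xi\in H_0^1(\Omega)^2:\operatorname{div}\xi=0\text{ in }\Omega_f\}$ with norm $\|\nabla\xi\|_\Omega$, and put

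$$a_\varepsilon(\xi,\varphi)=(\nabla\xi,\nabla\varphi)_{\Omega_f}+\varepsilon(\nabla\xi,\nabla\varphi)_{\Omega_s}.$$

The weak form of (1.1) is $w_t=\xi|_{\Omega_s}$ together with

$$
\langle\xi_t,\varphi\rangle+a_\varepsilon(\xi,\varphi)+(w,\varphi)_{H^1(\Omega_s)}+\mu(\xi(\cdot-r),\varphi)_{\Omega_s}=(q,\varphi)_\Omega\quad\forall\varphi\in V.\tag{2.1}
$$

The Galerkin argument in Peralta & Kunisch (2020, Theorem 2.12), which needs no smoothness of the boundaries, gives a unique solution. It grows at most exponentially by Gronwall's lemma. We write $\xi=Sq$.

Let $I_-=(0,t_0)$, $I_+=(t_0,T)$ and $Q_\pm=L^2(I_\pm,L)$. With $q_\pm=q|_{I_\pm}$ we have $\xi|_{I_+}=Hq_-+S_+q_+$, where

$$H=\chi_{I_+}S\chi_{I_-},\qquad S_+=\chi_{I_+}S\chi_{I_+}.$$

We call $H$ the Hankel block of $S$ at $t_0$.

**Definition 2.1** Let $B_-$ be the closed unit ball of $Q_-$. The *storage number* of $X:B_-\to Q_+$ at accuracy $\delta$ is the least $n$ for which there are a continuous $\Phi:B_-\to\mathbb R^n$ and an arbitrary $\Psi:\mathbb R^n\to Q_+$ with $\|Xq-\Psi(\Phi q)\|\le\delta$ on $B_-$. For $X=H$ it is denoted by $N(\delta)$.

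A method that never returns to $q_-$ after time $t_0$ provides such a pair, with $\Phi q$ its stored data, as long as these depend continuously on $q$. For a compact operator $X$, let $n(\delta,X)$ be the number of singular values $\sigma_k(X)$ exceeding $\delta$. The following fact is standard.

**Lemma 2.2** The storage number of a compact linear operator $X$ is $n(\delta,X)$.

*Proof.* The truncated singular value decomposition gives the upper bound. Suppose $n<n(\delta,X)$. By the Borsuk–Ulam theorem, the span of the first $n+1$ right singular vectors contains a unit vector with $\Phi q=\Phi(-q)$. Accuracy $\delta$ would imply $\|Xq\|\le\delta$, a contradiction. □

### 2.2 *Counting functions*

Write $\|X\|_\beta^\beta=\sum_k\sigma_k(X)^\beta$. This quantity is subadditive for $0<\beta\le1$ (McCarthy, 1967). We also use Ky Fan's inequalities

$$
n(\delta_1+\delta_2,X+Y)\le n(\delta_1,X)+n(\delta_2,Y),\qquad
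n(\delta_1\delta_2,XY)\le n(\delta_1,X)+n(\delta_2,Y).\tag{2.2}
$$

A family $X=X_\varepsilon$ is said to belong to $\mathfrak S_\beta$ if

$$n(\delta,X)\le C\varepsilon^{-1}\delta^{-\beta}\qquad(0<\delta,\varepsilon\le1).$$

This holds if $\|X\|_\beta^\beta\le C/\varepsilon$. By (2.2), $\mathfrak S_\beta$ is stable under sums and uniformly bounded factors, and

$$\mathfrak S_{\beta_1}\mathfrak S_{\beta_2}\subset\mathfrak S_\beta,\qquad 1/\beta=1/\beta_1+1/\beta_2.\tag{2.3}$$

Moreover, a law $n(\delta,X)=(c_\varepsilon+o(1))\varepsilon^{-1}\delta^{-\beta}$ with bounded $c_\varepsilon$ is unchanged when an element of $\mathfrak S_{\beta'}$ with $\beta'<\beta$ is added to $X$. To see this, use (2.2) in both directions with $\delta_2=\eta\delta$, and let first $\delta$ and then $\eta$ tend to zero.

## 3. Analysis of the transfer function

In this section we compare (1.1) with the system in which the interface is clamped. All spaces are complexified, which leaves singular values unchanged.

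For $F$ bounded and holomorphic in a right half-plane, let $\mathcal T[F]$ be the causal operator with transfer function $F$, restricted to $I$:

$$
\mathcal T[F]f(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\gamma}\int_I e^{s(t-t')}F(s)f(t')\,\mathrm dt'\,\mathrm ds.\tag{3.1}
$$

By Plancherel's theorem, any part of the line contributes an operator of norm at most $e^{\gamma T}\sup\|F\|$, the supremum being taken over that part. We put $\mathcal H[F]=\chi_{I_+}\mathcal T[F]\chi_{I_-}$ and $\mathcal T_+[F]=\chi_{I_+}\mathcal T[F]\chi_{I_+}$.

### 3.1 *Resolvent estimates*

Define

$$
\mathfrak b_s(\xi,\varphi)=s(\xi,\varphi)_\Omega+a_\varepsilon(\xi,\varphi)+s^{-1}(\nabla\xi,\nabla\varphi)_{\Omega_s},\qquad
\rho(s)=\frac1{|s|}+\frac1{1+\varepsilon|s|^2},
$$

and $\mathcal R=\{\operatorname{Re}s>1\}\cup\{|s|>8/\varepsilon,\ |\arg s|<3\pi/4\}$.

**Lemma 3.1** For $s\in\mathcal R$ and $\xi\in V$,

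$$\rho(s)^{-1}\|\xi\|_\Omega^2+a_\varepsilon(\xi,\xi)\le4|\mathfrak b_s(\xi,\xi)|.$$

*Proof.* Let $x=\|\xi\|_\Omega^2$, $y=a_\varepsilon(\xi,\xi)$ and $b=|\mathfrak b_s(\xi,\xi)|$. The last term of $\mathfrak b_s(\xi,\xi)$ has modulus at most $y/(\varepsilon|s|)$.

If $\operatorname{Re}s>1$, the real part gives $x+y\le b$. Hence $|s|x\le(2+(\varepsilon|s|)^{-1})b$, and

$$x\le\min\{1,\ 2|s|^{-1}+(\varepsilon|s|^2)^{-1}\}\,b\le2\rho(s)b.$$

In the sector, $b\ge\cos(3\pi/8)(|s|x+y)-y/8\ge(|s|x+y)/4$, and $|s|\ge1/\rho(s)$. □

Let $V_0=\{\xi\in V:\xi|_{\Gamma_s}=0\}$. Let $G(s)f\in V$ and $G_0(s)f\in V_0$ solve $\mathfrak b_s(\cdot,\varphi)=(f,\varphi)_\Omega$ on $V$ and $V_0$, respectively. By the Lax–Milgram lemma, $G$ and $G_0$ are holomorphic on $\mathcal R$, with norms in $L$ at most $4\rho(s)$. For $\operatorname{Re}s>1$ their norms are also at most $1/\operatorname{Re}s$.

Let $M$ be multiplication by $\chi_{\Omega_s}$, and put $z(s)=s^{-1}+\mu e^{-rs}$. Fix $\gamma\ge3$ such that $|z|\le1/2$ for $\operatorname{Re}s\ge\gamma-1$. The Laplace transform of (2.1) gives

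$$S=\mathcal T[\widehat G],\qquad \widehat G=(1+zGM)^{-1}G=G(1+zMG)^{-1}.\tag{3.2}$$

Let $W$ be the orthogonal complement of $V_0$ in $V$, and let $J:W\to L$ be the embedding.

**Lemma 3.2** We have $n(\delta,J)\le C/\delta$ for all $\delta>0$.

*Proof.* Extend $v\in W$ by zero. It is harmonic in $\Omega_s$ and solves the homogeneous Stokes system in $\Omega_f$. Thus it is biharmonic outside $\Gamma=\partial\Omega_f$.

Start from a square containing $\overline\Omega$. Subdivide dyadically every square whose concentric triple meets $\Gamma$, stopping at side $h$. Since $\Gamma$ is Lipschitz, the final partition has $O(1/l)$ squares of side $l$. On squares of side $h$, approximate $v$ by its mean.

On a square $K$ of side $l>h$, interior regularity gives $\|\nabla^3v\|_K\le Cl^{-2}\|\nabla v\|_{2K}$. Split $K$ into $m^2$ equal squares with $m=\lceil(l/h)^{1/3}\rceil$, and project onto quadratic polynomials on each. The error on $K$ is at most

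$$C(l/m)^3l^{-2}\|\nabla v\|_{2K}\le Ch\|\nabla v\|_{2K}.$$

The squares $2K$ have bounded overlap, because their points have distance comparable to $l$ from $\Gamma$. We have therefore approximated $J$ within $Ch$ by an operator of rank at most $C\sum_{l\ge h}l^{-1}(l/h)^{2/3}\le C/h$. □

**Lemma 3.3** There is a holomorphic, uniformly bounded family $\Lambda(s):W\to W$ on $\mathcal R$ such that

$$E:=G-G_0=(1-sG_0)\,J\Lambda J^*\,(1-sG_0).\tag{3.3}$$

Furthermore, $\|E\|\le8\rho$ and $\|1-sG_0\|\le5|s|\rho$.

*Proof.* Let $P:V\to W$ be the orthogonal projection. Replacing $\varphi|_{\Omega_s}$ by a bounded $H^1$ extension of $\varphi|_{\Omega_f}$ does not change $P\varphi$. Hence

$$\|P\varphi\|_V\le C\|\nabla\varphi\|_{\Omega_f}\le Ca_\varepsilon(\varphi,\varphi)^{1/2}.$$

Put $\Lambda v=P\zeta$, where $\mathfrak b_s(\zeta,\varphi)=(v,P\varphi)_V$ for all $\varphi\in V$. This inequality and Lemma 3.1 bound $\Lambda$ independently of $\varepsilon$.

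The space $V_0$ is the direct sum of a fluid part and a solid part. So both gradient terms in $\mathfrak b_s$ vanish when one argument lies in $V_0$ and the other in $W$. For $e=Ef$, the functional $\mathfrak b_s(e,\cdot)$ vanishes on $V_0$, and therefore

$$\mathfrak b_s(e,\varphi)=(f-sG_0f,P\varphi)_\Omega\qquad\forall\varphi\in V.$$

Thus $Pe=\Lambda J^*(1-sG_0)f$. For $\varphi\in V_0$ we also have $\mathfrak b_s(e-Pe,\varphi)=-s(Pe,\varphi)_\Omega$, so $e=(1-sG_0)JPe$. The norm bounds follow from Lemma 3.1 and $|s|\rho\ge1$. □

The next lemma transfers such factorizations to the time domain. For intervals $I_1,I_2\subset I$, let

$$e_1(s)f=\int_{I_1}e^{s(t_0-t')}f(t')\,\mathrm dt',\qquad e_2(s)v=e^{s(\cdot-t_0)}v\in L^2(I_2,L).$$

**Lemma 3.4** Let $1/2<\beta\le1$. Let $\mathcal D$ be a closed disc of radius $R$, and let $\mathcal C$ be a segment of length at most $R$ with the same center. Suppose that $F=F_1JF_2J^*F_3$ with factors holomorphic near $\mathcal D$, and that, with suprema over $\mathcal D$,

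$$\sup\|F\|\le\eta,\qquad\prod_i\sup\|F_i\|\le b^2,\qquad R\,\sup\|e_1\|\,\sup\|e_2\|\le c.$$

Then

$$\Big\|\int_{\mathcal C}e_2Fe_1\,\mathrm ds\Big\|_\beta^\beta\le C_{c,\beta}\,b\,\eta^{\beta-1/2}.$$

For a scalar holomorphic $F$ with $|F|\le\eta$, acting on scalar functions, the bound is $C_{c,\beta}\,\eta^\beta$.

*Proof.* Expand $Re_2Fe_1=\sum_kA_k((s-s_0)/R)^k$ about the center $s_0$. Cauchy's estimate gives $\|A_k\|\le c\eta$. Multiplying the series of $Re_2F_1$, $F_2$ and $F_3e_1$ shows that $A_k$ is a sum of at most $(k+1)^2$ operators $XJYJ^*Z$ with $\|X\|\|Y\|\|Z\|\le cb^2$. By (2.2) and Lemma 3.2, $n(\delta,A_k)\le C(k+1)^3b\delta^{-1/2}$. Consequently

$$\|A_k\|_\beta^\beta=\beta\int_0^{c\eta}\delta^{\beta-1}n(\delta,A_k)\,\mathrm d\delta\le C(k+1)^3b\eta^{\beta-1/2}.$$

The integral equals $\sum_kc_kA_k$ with $|c_k|\le2^{-k}$, and subadditivity finishes the proof. In the scalar case, replace $J$ by the identity of $\mathbb C$ and take $b^2=\eta$. □

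### 3.2 *The clamped modes*

Let $\kappa_j$ be the Dirichlet eigenvalues of the Stokes operator in $\Omega_f$, and $\lambda_j$ those of the vector Laplacian in $\Omega_s$. Put $a_j=\varepsilon\lambda_j$. On the corresponding orthonormal eigenfunctions, $G_0(s)$ is multiplication by

$$\frac1{s+\kappa_j}\qquad\text{and}\qquad g_j(s)=\frac{s}{s^2+a_js+\lambda_j}.$$

It vanishes on their orthogonal complement. Weyl's law and its Stokes analog (Métivier, 1978) state that, as $x\to\infty$,

$$
\#\{j:\kappa_j\le x\}\sim\frac{|\Omega_f|x}{4\pi},\qquad
\mathcal N(x):=\#\{j:a_j\le x\}\sim\frac{|\Omega_s|x}{2\pi\varepsilon}.\tag{3.4}
$$

These laws pass from smooth to Lipschitz domains by domain monotonicity. The second is uniform in $\varepsilon\le1$, and $\mathcal N(x)\le Cx/\varepsilon$ for all $x>0$. With $\psi(R,a)=\pi^{-1}(R^2-a^2)_+^{1/2}$ we obtain, as $R\to\infty$,

$$
\sum_j\psi(R,a_j)=\frac1\pi\int_0^R\frac{x\,\mathcal N(x)}{\sqrt{R^2-x^2}}\,\mathrm dx=(1+o(1))\frac{|\Omega_s|R^2}{8\pi\varepsilon}.\tag{3.5}
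$$

In the next two lemmas we drop the index $j$.

**Lemma 3.5** We have $\|\mathcal T[g]\|\le1/a$. For all $R>0$, with absolute constants in the remainders,

$$
\begin{aligned}
n(R^{-1},\mathcal T[g])&=T\psi(R,a)+O(1),\\
n(R^{-2},\mathcal T[g^2])&=T\psi(R,a)+O(1),\\
n(R^{-2},\mathcal H[e^{-rs}g^2])&=\ell\,\psi(R,a)+O(1),\\
n(R^{-3},\mathcal T_+[g]^*\mathcal H[e^{-rs}g^2])&=\ell\,\psi(R,a)+O(1).
\end{aligned}
$$

*Proof.* The poles of $g$ lie in the open left half-plane, and

$$|g(i\omega)|^{-2}=a^2+(\omega-\lambda/\omega)^2.$$

This gives the norm bound. The set $\{\omega:|\omega-\lambda/\omega|<b\}$ consists of two intervals of length $b$, whatever the value of $\lambda$. Hence, on a time interval of length $l$, there are $l\psi(R,a)+O(1)$ Fourier frequencies $\omega=2\pi k/l$ with $|g(i\omega)|>1/R$. It suffices to reduce each operator, up to bounded rank, to a periodic Fourier multiplier.

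Let $\mathcal P=\partial_t^2+a\partial_t+\lambda$. For $m=1,2$, both $\mathcal T[g^m]f$ and the periodic multiplier $g^m$ applied to $f$ solve $\mathcal P^my=\partial_t^mf$ in the sense of distributions. The two operators thus differ by rank at most $2m$.

The function $y=\mathcal H[e^{-rs}g^2]f$ solves $\mathcal P^2y=\partial_t^2f(\cdot-r)$ on $I_*=I_+\cap(r,t_0+r)$, an interval of length $\ell$. On the at most two remaining parts of $I_+$ it solves $\mathcal P^2y=0$. Up to rank $12$, the operator is therefore a shift and restriction to $I_*$, followed by the periodic multiplier $g^2$ on $I_*$.

Likewise, $\chi_{I_*}\mathcal T_+[g]$ equals restriction to $I_*$ followed by the periodic multiplier $g$, up to rank $2$. Taking adjoints reduces the last operator to the multiplier $\bar gg^2$. □

Only modes with $a_j<1/\delta$ contribute to $n(\delta,\mathcal T[G_0])$, and each contributes $O(1/\delta)$ for $\delta\le1$. The same periodic comparison applies to the Stokes modes. Hence

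$$\mathcal T[G_0]\in\mathfrak S_2.\tag{3.6}$$

**Lemma 3.6** The operator $\mathcal H[g]$ has rank at most two. As $a\to\infty$, its singular values are $(1+o(1))/(2a)$ and $(\theta+o(1))/(2a)$.

*Proof.* We have $2ag(s)=B^{\mathrm T}(s-A)^{-1}B$, where

$$A=\begin{pmatrix}-a&-\sqrt\lambda\\ \sqrt\lambda&0\end{pmatrix},\qquad B=\begin{pmatrix}\sqrt{2a}\\0\end{pmatrix},\qquad A+A^{\mathrm T}=-BB^{\mathrm T}.$$

Thus $2a\mathcal H[g]$ factors through $\mathbb C^2$. Its nonzero singular values are those of $W_+^{1/2}W_-^{1/2}$, with the Gramians

$$W_-=1-e^{t_0A}e^{t_0A^{\mathrm T}},\qquad W_+=1-e^{(T-t_0)A^{\mathrm T}}e^{(T-t_0)A}.$$

It is enough to prove, for fixed $t>0$ and uniformly in $\varepsilon$, that

$$e^{tA}-e^{-t/\varepsilon}\operatorname{diag}(0,1)\to0\qquad(a\to\infty).\tag{3.7}$$

Suppose $\varepsilon a\le8$. The eigenvalues of $A$ have real parts at most $-\min\{a/2,1/\varepsilon\}\le-a/8$. Their product is $\lambda$ and the squared Frobenius norm of $A$ is $a^2+2\lambda$. So the off-diagonal entry of the Schur form has modulus at most $a$. Hence $\|e^{tA}\|\le(1+at)e^{-at/8}$, and also $e^{-t/\varepsilon}\le e^{-at/8}$.

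Suppose $\varepsilon a>8$. The eigenvalues $-d_\pm$ are real, with

$$d_+-d_-\ge a/2,\qquad 0\le d_--1/\varepsilon=d_-^2/a\le4/(\varepsilon^2a).$$

The spectral projection for $-d_-$ is $(A+d_+)/(d_+-d_-)=\operatorname{diag}(0,1)+O((\varepsilon a)^{-1/2})$. The norm in (3.7) is therefore at most

$$Ce^{-at/2}+Ce^{-t/\varepsilon}\big((\varepsilon a)^{-1/2}+t\varepsilon^{-2}a^{-1}\big)\le C_ta^{-1/2}.\qquad\square$$

## 4. Storage analysis for the state equation

We first remove the interface and all repeated passages through the delay. What remains is the diagonal transfer function

$$G_1=G_0-\mu e^{-rs}G_0MG_0.$$

**Theorem 4.1** With constants independent of $t_0$,

$$H-\mathcal H[G_1]\in\mathfrak S_{6/7},\qquad S-\mathcal T[G_0]\in\mathfrak S_{3/2}.$$

*Proof.* Let $U=(1+zGM)^{-1}$, $U_0=(1+zMG_0)^{-1}$ and $\widehat G_0=G_0U_0$. From (3.2) we get $\widehat G-\widehat G_0=UEU_0$. Thus

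$$\widehat G-G_1=E+E_1+E_2,\qquad E_1=(U-1)EU_0+E(U_0-1),\qquad E_2=\widehat G_0-G_1.$$

Put $\beta=6/7$. Divide the line in (3.1) into unit segments centered at $s_k=\gamma+ik$, $k\in\mathbb Z$. On the unit discs about these points, $e_1$ and $e_2$ are uniformly bounded, and $|s|$ and $\rho(s)$ are comparable to their values at the centers. Comparison with an integral gives, for $m>1$, $m\ne2$ and $Y\ge1$,

$$\sum_{|k|\le Y}|s_k|\rho(s_k)^m\le C\big(\varepsilon^{-1}+Y^{(2-m)_+}\big).\tag{4.1}$$

*The term $E_1$.* Since $\|U-1\|+\|U_0-1\|\le C\rho$, Lemma 3.4 applies to both summands with $b=C|s_k|\rho(s_k)^{3/2}$ and $\eta=C\rho(s_k)^2$. By (4.1) with $m=31/14$, we obtain $\|\mathcal T[E_1]\|_\beta^\beta\le C/\varepsilon$.

*The term $E_2$.* It vanishes on the Stokes modes. On a solid mode it equals $-g^2/s+z^2g^3/(1+zg)$. For $\operatorname{Re}s\ge1$ we have $|1/g|\ge1+a$ and

$$|1/g|\ge|s+\lambda/s|=|s-i\sqrt\lambda|\,|s+i\sqrt\lambda|/|s|\ge\big||\operatorname{Im}s|-\sqrt\lambda\big|.$$

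So $|g|\le Cm_k$ on the $k$th disc, where $m_k=(1+a+||k|-\sqrt\lambda|)^{-1}$. Now $\sum_km_k^{3\beta}\le C(1+a)^{-11/7}$, and Hölder's inequality gives

$$\sum_km_k^{2\beta}|s_k|^{-\beta}\le C\Big(\sum_km_k^{3\beta}\Big)^{2/3}\le C(1+a)^{-22/21}.$$

The scalar part of Lemma 3.4 yields $\|\mathcal T[E_2]\|_\beta^\beta\le C\sum_j(1+a_j)^{-22/21}\le C/\varepsilon$.

*The Hankel block of $E$.* For $f\in C_0^\infty(I_-,L)$ and $t\in I_+$, the integral $\int e^{s(t-t')}f(t')\,\mathrm dt'$ is $O(|s|^{-2})$ in $\operatorname{Re}s\le\gamma$. We may thus deform the contour to the left within $\mathcal R$. Choose $Y\in(\mathbb N+\frac12)\cap[16/\varepsilon,17/\varepsilon]$. The new contour is symmetric about the real axis. Its upper half runs vertically from $\gamma$ to $\gamma+iY$, then horizontally to the ray $\arg s=2\pi/3$, and then along that ray.

We apply Lemma 3.4 to (3.3), with $b=C|s|\rho$ and $\eta=C\rho$, and add the contributions to $\|\cdot\|_\beta^\beta$. The vertical part contributes at most $C/\varepsilon$, by (4.1) with $m=19/14$. On the other two parts $|s|\rho\le2$. The horizontal part splits into $O(1/\varepsilon)$ segments of length at most one, each contributing $O(1)$.

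Split the ray into consecutive segments $[7s_0/8,9s_0/8]$, and use the discs of radius $|s_0|/4$ about their centers $s_0$. These discs lie in $\mathcal R\cap\{\operatorname{Re}s\le-|s_0|/4\}$, where $\|e_1\|,\|e_2\|\le C|s_0|^{-1/2}$. Each segment contributes at most $C|s_0|^{-5/14}$, and these bounds form a geometric series.

Altogether $\|\mathcal H[E]\|_\beta^\beta\le C/\varepsilon$, which proves the first assertion.

*The full operator $\mathcal T[E]$.* Let $Y=C/(\varepsilon\delta)$ with $C$ large. The segments with $|k|>Y$ together contribute an operator of norm at most $\delta$. By Lemma 3.4 with exponent $1$ and (4.1) with $m=3/2$, the rest has trace norm at most $C\varepsilon^{-1}\delta^{-1/2}$. Hence $n(2\delta,\mathcal T[E])\le C\varepsilon^{-1}\delta^{-3/2}$. Finally, $\mathcal T[G_1-G_0]\in\mathfrak S_1$ by (3.6) and (2.3). The second assertion follows. □

We can now prove the main result.

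**Theorem 4.2** For each $t_0\in(0,T)$, formula (1.2) holds as $\delta\to0$, uniformly in $0<\varepsilon\le1$.

*Proof.* By Lemma 2.2, Section 2.2 and Theorem 4.1, it suffices to count the singular values of $\mathcal H[G_1]$, which is an orthogonal sum over the clamped modes.

A Stokes mode has one nonzero singular value, equal to $(1+o(1))/(2\kappa_j)$ as $j\to\infty$. By (3.4), these modes contribute $(1+o(1))|\Omega_f|/(8\pi\delta)$.

A solid mode gives $\mathcal H[g_j]-\mu\mathcal H[e^{-rs}g_j^2]$. If $a_j>\delta^{-2/3}$, the second term has norm at most $|\mu|\delta^{4/3}=o(\delta)$. By Lemma 3.6, these modes contribute

$$\mathcal N\Big(\frac{1+o(1)}{2\delta}\Big)+\mathcal N\Big(\frac{\theta+o(1)}{2\delta}\Big)+O(\varepsilon^{-1}\delta^{-2/3})=\frac{(2+2\theta+o(1))|\Omega_s|}{8\pi\varepsilon\delta}.$$

There are $O(\varepsilon^{-1}\delta^{-2/3})$ other solid modes. For each of them, removing $\mathcal H[g_j]$ changes the count by at most two. By Lemma 3.5 with $R^2=|\mu|/\delta$ and (3.5), they contribute

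$$\ell\sum_j\psi(R,a_j)+O(\varepsilon^{-1}\delta^{-2/3})=\frac{(|\mu|\ell+o(1))|\Omega_s|}{8\pi\varepsilon\delta}.$$

The three contributions add up to (1.2). □

**Remark 4.3** Continuity of $\Phi$ is not needed if storage is counted in bits. If $\Phi$ takes at most $2^m$ values, then $HB_-$ is covered by $2^m$ balls of radius $\delta$. Comparing volumes in the span of the leading left singular vectors gives

$$m\log2\ge\sum_k\log^+\frac{\sigma_k(H)}\delta=\int_\delta^\infty\frac{N(x)}x\,\mathrm dx=(1+o(1))\frac\Theta\delta.$$

**Remark 4.4** For the parameters of Example 1 in Peralta & Kunisch (2020) and $t_0=1$, formula (1.2) gives $\Theta\approx0.342$. With $\mu=0$ it gives $\Theta\approx0.240$.

Definition 2.1 restricts the storage at a single time. Now let $\widetilde S$ be a causal linear operator, and identify two past inputs at time $t$ if its Hankel block at $t$ maps them to the same function. The class at a later time is determined by the class at $t$ and the intervening input. Thus $\widetilde S$ can be advanced recursively, and the dimension of its state is the rank of its Hankel block.

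**Theorem 4.5** For small $\delta>0$ there is a causal linear operator $\widetilde S$ on $Q$ with $\|S-\widetilde S\|\le\delta$ whose Hankel block at every $t\in I$ has rank at most

$$\frac{1+o(1)}{8\pi\delta}\Big(|\Omega_f|+\big(4+|\mu|\ell(t)\big)\frac{|\Omega_s|}\varepsilon\Big).$$

The remainder is uniform in $t$ and $\varepsilon$.

*Proof.* It suffices to reach accuracy $(1+o(1))\delta$. We first approximate $S-\mathcal T[G_1]$ in the hierarchical manner of Hackbusch (1999). Bisect $I$ repeatedly, to a depth $m$ with $2^{-m}\simeq\delta^2$. The transfer function is $O(1/\operatorname{Re}s)$, so (3.1) on the line $\operatorname{Re}s=2^m/T$ shows that the finest diagonal blocks have norm $O(\delta^2)$. We discard them.

At each level, what remains is an orthogonal sum of blocks mapping the left half of a dyadic interval to its right half. Each block is a restriction of a Hankel block. Truncate its singular value decomposition at $\delta/m^2$. The total error is $o(\delta)$. At any time $t$ at most one block per level is active, so Theorem 4.1 bounds the Hankel rank by

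$$Cm\varepsilon^{-1}(m^2/\delta)^{6/7}=o(\varepsilon^{-1}\delta^{-1}).$$

Next we approximate $\mathcal T[G_1]$ mode by mode. Since $|g_j(i\omega)-1/(2a_j)|=1/(2a_j)$, we may replace $g_j$ by the constant $1/(2a_j)$ when $a_j\ge1/(2\delta)$. Otherwise we keep it, at Hankel rank at most two. The Stokes modes are treated in the same way, at rank one. By (3.4), this accounts for the terms $|\Omega_f|$ and $4|\Omega_s|/\varepsilon$.

It remains to treat $\mu e^{-rs}g_j^2$ when $\mu\ne0$ and $T>r$. Let $R^2=|\mu|/\delta$, and drop this term if $a_j\ge R$. The error is at most $\delta$, and it is $O(\delta^2)$ on the modes just replaced by constants.

For $a_j<R$, divide $(0,T-r)$ into equal intervals of length $l\simeq\delta^{1/4}$. In the operator $\mathcal T[g_j^2]$ on $(0,T-r)$, truncate each diagonal block at the singular value $R^{-2}$. The error is block diagonal, and after multiplication by $\mu$ its norm is at most $\delta$. After the shift by $r\ge l$, the approximation is causal.

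By Lemma 3.5, inputs on one interval produce outputs in a space of dimension at most $l\psi(R,a_j)+C$, since later outputs solve $\mathcal P^2y=0$. At most $\ell(t)/l+2$ intervals meet $(t-r,t)$, and all earlier intervals together add rank at most four. Summing over $j$, the Hankel rank is at most

$$(\ell(t)+2l)\sum_j\psi(R,a_j)+C\mathcal N(R)/l=\frac{(|\mu|\ell(t)+o(1))|\Omega_s|}{8\pi\varepsilon\delta}.\qquad\square$$

## 5. Storage analysis for the optimal control problem

Suppose that the system has been driven by $q_-$ up to time $t_0$ and is controlled optimally afterwards. For a fixed target $\xi_d\in Q_+$ and $\alpha>0$, the problem is

$$\min_{q_+\in Q_+}\ \frac12\|Hq_-+S_+q_+-\xi_d\|^2+\frac\alpha2\|q_+\|^2.$$

This is the cost functional of Peralta and Kunisch on $I_+$, with $\gamma_f=\gamma_{s1}=1$ and $\gamma_{s2}=\gamma_{s3}=0$. Let $N_c(\delta)$ be the storage number of the map from $q_-$ to the minimizer.

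**Theorem 5.1** Let $t_0\in(0,T)$. If $\mu\ne0$ and $T>r$, then (1.3) holds as $\delta\to0$, uniformly in $0<\varepsilon\le1$. Otherwise $N_c(\delta)\le C\varepsilon^{-1}\delta^{-3/5}$ for $0<\delta\le1$.

*Proof.* Up to a fixed function, the minimizer is $-Fq_-$, where

$$F=(\alpha+S_+^*S_+)^{-1}S_+^*H.$$

Hence $N_c(\delta)=n(\delta,F)$. By (3.6) and Theorems 4.1 and 4.2, we have $S_+\in\mathfrak S_2$ and $H\in\mathfrak S_1$. So $F\in\mathfrak S_{2/3}$. With $F_0=\mathcal T_+[G_0]^*\mathcal H[G_1]$,

$$\alpha F-F_0=-S_+^*S_+F+(S_+-\mathcal T_+[G_0])^*H+\mathcal T_+[G_0]^*(H-\mathcal H[G_1]).$$

The reciprocal exponents of the three terms in (2.3) are $\frac52$, $\frac23+1$ and $\frac12+\frac76$. Therefore $\alpha F-F_0\in\mathfrak S_{3/5}$.

On a Stokes mode, $F_0$ has rank one and norm at most $\kappa_j^{-2}$. On a solid mode its norm is at most $a_j^{-2}+|\mu|a_j^{-3}$. Only $O(\varepsilon^{-1}\delta^{-1/2})$ modes can thus contribute to $n(\alpha\delta,F_0)$, and on each the part without delay has rank at most two. The last formula of Lemma 3.5 gives

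$$n(\alpha\delta,F_0)=\ell\sum_j\psi(R,a_j)+O(\varepsilon^{-1}\delta^{-1/2}),\qquad R^3=\frac{|\mu|}{\alpha\delta}.$$

Since $\ell>0$ exactly when $T>r$, both assertions follow from (3.5) and Section 2.2. □

We do not claim that the exponent $3/5$ is optimal.

## 6. Full discretization with a coarse history

In this section $\varepsilon$ is fixed and constants may depend on it. We adopt the setting of Peralta & Kunisch (2020, Section 5.1). Thus $\Omega$ is a convex polygon and $\Omega_s$ is smooth and convex. A quasi-uniform mesh of size $h$ resolves an inscribed polygon $\Omega_{sh}$, with mini elements in $\Omega_{fh}=\Omega\setminus\overline\Omega_{sh}$ and linear elements in $\Omega_{sh}$.

Let $X_h$ be the space of discretely divergence-free velocities, and put $\omega_h=\Omega_s\setminus\overline\Omega_{sh}$. Let $a_{\varepsilon h}$ and $M_h$ be the analogs of $a_\varepsilon$ and $M$ for the polygonal interface. We use the following facts from their (5.2), (5.3), Theorem 5.1 and (5.17).

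(i) We have $\|v\|_{\omega_h}\le Ch\|v\|_{H^1(\Omega_s)}$.

(ii) The discrete spaces satisfy a uniform inf–sup condition. They approximate piecewise $H^2$ fields in $H_0^1(\Omega)^2$ with order $h$ in $H^1$, and $H^1$ pressures with order $h$ in $L^2$.

(iii) The stationary problem for $a_\varepsilon$ on $V$ with load $f\in L$ has velocity in $H^2(\Omega_f)$ and $H^2(\Omega_s)$ and pressure in $H^1(\Omega_f)$, with norms at most $C\|f\|_\Omega$.

Let $\tau_r/\tau$, $r/\tau_r$ and $T/r$ be positive integers. A bar denotes averaging over time steps of length $\tau$. Put $\partial_\tau v=(v-v(\cdot-\tau))/\tau$ and $Dv=v(\cdot-r-\tau)$, all functions being zero for negative times. We seek $\xi$ and $w$, piecewise constant in time and with $\xi(t)\in X_h$, such that $\partial_\tau w=\xi|_{\Omega_{sh}}$ and

$$
(\partial_\tau\xi,\varphi)_\Omega+a_{\varepsilon h}(\xi,\varphi)+(w,\varphi)_{H^1(\Omega_{sh})}+\mu(D\Pi\xi,\varphi)_\Omega=(\bar q,\varphi)_\Omega\quad\forall\varphi\in X_h.\tag{6.1}
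$$

For $\Pi=M_h$ this is their scheme (6.25), whose solution operator we denote by $S_{\tau h}$. They use the coarse step $\tau_r$ for the prescribed initial history only.

We instead take for $\Pi$ the orthogonal projection in $Q$ onto a coarse space. Its elements vanish outside $\Omega_{sh}$, are constant on time steps of length $\tau_r$, and are affine on the intersection of $\Omega_{sh}$ with each cell of a square grid of width $h_r\le1$. Since $\tau_r\le r$, each coarse average is complete before it is needed. We call the resulting solution operator $S^c$.

**Lemma 6.1** For small $h$ and $\tau$ we have $\|S-S_{\tau h}\|\le C(\tau+h^2)$.

*Proof.* We use the Laplace transform, as in Lubich *et al.* (1996), and increase $\gamma$ as needed. Let $K(s)$ and $K_h(s)$ be the continuous and discrete solution operators of the stationary problem whose coefficient in the solid is $\varepsilon+1/s$.

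First we extend (iii) to $K(s)$. Define $B:V\to V$ by $a_\varepsilon(Bv,\varphi)=(\nabla v,\nabla\varphi)_{\Omega_s}$. For piecewise $H^2$ fields $v$, choose a bounded lifting $\tilde v\in H^2(\Omega_s)^2\cap H_0^1(\Omega_s)^2$ with $\varepsilon\partial_\nu\tilde v=\partial_\nu v$, and extend it by zero. Then $Bv-\tilde v$ solves the problem in (iii) with load $-\chi_{\Omega_s}\Delta(v-\varepsilon\tilde v)$. So $B$ is bounded in the piecewise $H^2$ norm. As $K(s)=(1+B/s)^{-1}K(\infty)$, property (iii) holds uniformly for $\operatorname{Re}s\ge\gamma/2$, the pressure being recovered from the equation.

Let $\mathcal B$ and $\mathcal B_h$ be the symmetric bilinear velocity–pressure forms of the two stationary problems, with exact pressures extended to $H^1(\Omega)$. The difference $\mathcal E=\mathcal B_h-\mathcal B$ is an integral over $\omega_h$. Let $U,U_h$ and $U',U_h'$ be the solutions for loads $f$ and $f'$ of norm one. By (i)–(iii) and Strang's lemma, both errors are $O(h)$ in $H^1\times L^2$. All four solutions therefore have velocity gradients and pressures of size $O(h)$ in $L^2(\omega_h)$. The identity

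$$\int_\Omega f'\cdot(K-K_h)f\,\mathrm dx=\mathcal B_h(U-U_h,U'-U_h')-\mathcal E(U-U_h,U')+\mathcal E(U,U_h')$$

now gives

$$\|K(s)-K_h(s)\|\le Ch^2\qquad(\operatorname{Re}s\ge\gamma/2).\tag{6.2}$$

Let $S_h=\mathcal T[\widehat G_h]$ be the semidiscrete solution operator. Lemma 3.1 holds on $X_h$ with the same proof, and now $\rho\le C/|s|$. With $Z=s+zM$ and $Z_h=s+zM_h$, we have $\widehat G=(1-\widehat GZ)K$ and $\widehat G_h=K_h(1-Z_h\widehat G_h)$, and both parentheses are uniformly bounded. Hence

$$\widehat G-\widehat G_h=(1-\widehat GZ)(K-K_h)(1-Z_h\widehat G_h)-z\widehat G\chi_{\omega_h}\widehat G_h.$$

By (i), both $\chi_{\omega_h}\widehat G_h$ and $\chi_{\omega_h}\widehat G^*$ have norm $O(h)$. Thus $\|S-S_h\|\le Ch^2$. Lemma 3.1 also shows that $S_h$ is bounded from $Q$ to $H^1(I,L)\cap L^2(I,H^1(\Omega)^2)$.

The transfer function of the time-stepping scheme is obtained from $\widehat G_h$ by replacing $s$ with $s_\tau=(1-e^{-s\tau})/\tau$ and $z$ with $s_\tau^{-1}+\mu e^{-(r+\tau)s}$. For $\gamma\tau\le1$ and $\operatorname{Re}s\ge\gamma$ we have $\operatorname{Re}s_\tau\ge\gamma/2$. By Lemma 3.1, $\partial_\tau S_{\tau h}$ is bounded on $Q$, and the scheme is stable for loads in $L^2(I,H^{-1}(\Omega)^2)$.

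Let $(\xi,w)$ be the semidiscrete solution, and let a superscript $+$ denote the right endpoint value on each step. Averaging the equations shows that $(\bar\xi,w^+)$ solves (6.1) with $\Pi=M_h$ and the additional loads

$$\partial_\tau(\bar\xi-\xi^+),\qquad(w^+-\bar w,\cdot)_{H^1(\Omega_{sh})},\qquad\mu M_h\big(D\bar\xi-\bar\xi(\cdot-r)\big).$$

Each produces an error of at most $C\tau\|q\|_Q$. For the first load we use that the scheme commutes with $\partial_\tau$. Since also $\|\xi-\bar\xi\|_Q\le C\tau\|q\|_Q$, the lemma follows. □

**Theorem 6.2** Under the assumptions of this section, and for small $h$ and $\tau$,

$$\|S-S^c\|\le C(\tau+h^2+\tau_r^2+h_r^4).$$

The scheme keeps $O(h^{-2}+\tau_r^{-1}h_r^{-2})$ numbers between time steps. In particular, the choice $\tau\simeq h^2\simeq\delta$ and $\tau_r\simeq h_r^2\simeq\delta^{1/2}$ gives error $O(\delta)$ with storage $O(\delta^{-1})$, and this order cannot be improved.

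*Proof.* The operator $\Pi'=M_h-\Pi$ is an orthogonal projection. We claim that

$$\|\Pi'S_{\tau h}\|+\|\Pi'DS_{\tau h}\|\le C(\tau_r+h_r^2+h^2).\tag{6.3}$$

The error of the time averaging is $O(\tau_r)$, because $\partial_\tau S_{\tau h}$ and $\partial_\tau DS_{\tau h}$ are bounded. For the spatial projection, note that the discrete transfer function is $K_h(s_\tau)$ times a bounded operator. By (6.2), it lies within $Ch^2$ of an operator bounded from $L$ to $H^2(\Omega_s)^2$. After extension to $H^2(\mathbb R^2)^2$, piecewise affine approximation has error $O(h_r^2)$. This proves (6.3).

The spatial forms are symmetric, so the reversal $t\mapsto T-t$ conjugates $S_{\tau h}$ and $D$ to their adjoints. It also commutes with $\Pi'$. Hence $\|S_{\tau h}D\Pi'\|=\|\Pi'DS_{\tau h}\|$.

By (6.1), $S^c=S_{\tau h}+\mu S_{\tau h}D\Pi'S^c$. The operator $S_{\tau h}D\Pi'$ maps functions vanishing before time $kr$ to functions vanishing before $(k+1)r$. Therefore

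$$S^c-S_{\tau h}=\sum_{1\le m\le T/r}(\mu S_{\tau h}D\Pi')^mS_{\tau h}.$$

Every term ends with $(S_{\tau h}D\Pi')(\Pi'S_{\tau h})$, so the sum has norm at most $C(\tau_r+h_r^2+h^2)^2$. Lemma 6.1 completes the error estimate.

The scheme stores the current values of $\xi$ and $w$, together with $O(r/\tau_r)$ coarse fields, one of which accumulates the current average. This gives the storage count. Optimality of the order follows from Theorem 4.2. □
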